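# Oracle Complexity of Unconstrained Finite-Max Minimization: The Gain from Randomization and the Cost of a Nonlinear Inner Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations and Jacobian–vector products are needed to make the gradient of the Moreau envelope of $h+g\circ\mathfrak S$ smaller than $\epsilon$. The problem is unconstrained, $h$ is smooth, and the $m$ components of $\mathfrak S$ are smooth and Lipschitz. The outer function $g$ is known, convex and Lipschitz in the sup norm, e.g., $g=\max$. Only oracle calls are counted. We give a randomized algorithm that uses $\widetilde{\mathcal O}(\epsilon^{-22/9})$ calls in general and an optimal $\widetilde{\mathcal O}(\epsilon^{-2})$ calls for affine $\mathfrak S$. Both bounds are independent of the dimension and polylogarithmic in $m$. For $g=\max$ and problem sizes polynomial in $1/\epsilon$, we prove two lower bounds: (i) deterministic algorithms need $\Omega(\epsilon^{-8/3})$ calls, even for linear $\mathfrak S$; (ii) randomized algorithms need $\widetilde\Omega(\epsilon^{-7/3})$ calls for nonlinear $\mathfrak S$. Thus randomization lowers the exponent of $1/\epsilon$, and for randomized algorithms a nonlinear inner mapping raises it.

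**Index Terms.** Nonsmooth nonconvex optimization, finite-max minimization, Moreau envelope, oracle complexity, sketching.

## I. Introduction

Robust formulations of estimation tasks, such as target localization and phase retrieval, apply a simple nonsmooth function to a long vector of smooth residuals. Kume and Yamada [1] treat a broad class of such problems. We consider the unconstrained case with a convex outer function, and measure the constants componentwise.

**Problem I.1.** Minimize $F:=h+g\circ\mathfrak S$ over $\mathbb R^d$, where

1. $g:\mathbb R^m\to\mathbb R$ is known and convex, with $|g(z)-g(z')|\le\|z-z'\|_\infty$;
2. $h$ and the components $\mathfrak S_1,\dots,\mathfrak S_m$ have $(L/2)$-Lipschitz gradients;
3. $\|\nabla\mathfrak S_j(x)\|\le\kappa$ for all $j$ and $x$;
4. $F(0)-\inf F\le\Delta$.

The main example is finite-max minimization, $g(z)=\max_jz_j$. Others are $m^{-1}\|z\|_1$ and averages of the largest entries.

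The proximal variable smoothing of [1] finds an approximate KKT point in $\mathcal O(\epsilon^{-3})$ basic operations for nonlinear $\mathfrak S$. This equals the rate obtained earlier for linear $\mathfrak S$ [2], [3]. For the stronger Moreau-envelope criterion, the proximal linear method needs $\widetilde{\mathcal O}(\epsilon^{-3})$ operations [4], while forming whole Jacobians costs $\widetilde{\mathcal O}(m\epsilon^{-2})$ gradients [5]. The exponent 3 is also optimal for deterministic methods on Euclidean nonconvex–concave minimax problems [6]; see also [7]. None of these bounds distinguishes a nonlinear inner mapping from a linear one.

The main contribution of this paper is to show that the two cases have different randomized complexities, and that both lie strictly below the deterministic one.

**Table I.** Oracle calls for Problem I.1 under the Moreau-envelope criterion ($L,\kappa,\Delta$ fixed).

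| Algorithms | $\mathfrak S$ | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic | affine or nonlinear | $\Omega(\epsilon^{-8/3})$, Thm. IV.1(a) | $\widetilde{\mathcal O}(\epsilon^{-8/3})$, Rem. III.6 |
| Randomized | nonlinear | $\widetilde\Omega(\epsilon^{-7/3})$, Thm. IV.1(b) | $\widetilde{\mathcal O}(\epsilon^{-22/9})$, Thm. III.4(b) |
| Randomized | affine | $\Omega(\epsilon^{-2})$, [10] | $\widetilde{\mathcal O}(\epsilon^{-2})$, Thm. III.4(a) |

More precisely, one Gaussian sketch of the Jacobian predicts the norm of every convex combination of the component gradients. It therefore preconditions many subproblems at once, whichever components are active. A deterministic method can instead be forced to learn every active set afresh. For nonlinear $\mathfrak S$ the sketch becomes outdated, and we repair it by low-rank corrections between occasional renewals. Theorem IV.1(b) shows that some loss of this kind is unavoidable. We do not close the gap between the exponents $7/3=21/9$ and $22/9$.

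**Related works on matrix–vector complexity and sketching.** A single matrix game over a simplex and a ball has deterministic complexity $\widetilde\Theta(\epsilon^{-2/3})$, by Karmarkar, O'Carroll and Sidford [8] and Kornowski and Shamir [9]. The first row of Table I says that a deterministic method pays this price in each of $\epsilon^{-2}$ steps. Our randomized method shares the price among the steps.

Our inner loop follows the "make progress or improve the model" principle of [8]. We combine it with projections as in level methods [11] and a second-order correction of multiplicative weights as in [12]. Preconditioning by sketches is due to [13]; see [14] for constrained least squares and [15] for Gauss–Newton methods. Adding noise to conceal a solver's randomness comes from [16].

Our lower bounds use the nonconvex chains of [10], with linear blocks inserted as in [17]. The deterministic block adapts [9]. The randomized block uses Gaussian conditioning in the spirit of [18], and a censored oracle related to that of [19]. Other separations between randomized and deterministic methods concern Goldstein stationarity [20] and zeroth-order oracles [21]. There the gap is in the dependence on the dimension.

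**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $P_V$ is the orthogonal projection onto $V$, and $\iota$ denotes an indicator function. $C$ denotes absolute constants. Tildes hide powers of logarithms of $m$, the problem parameters and the inverse failure probability, but never of $d$.

## II. Preliminary

### A. Stationarity and Oracle Model

Put $\ell_x(s):=\langle\nabla h(x),s\rangle+g(\mathfrak S(x)+\mathrm D\mathfrak S(x)s)-g(\mathfrak S(x))$. This function is convex, and
$$|F(x+s)-F(x)-\ell_x(s)|\le\tfrac L2\|s\|^2.\tag{1}$$
Moreover, $F$ is $L$-weakly convex. Indeed, it is a supremum of functions $h+\langle y,\mathfrak S\rangle-g^*(y)$ with $\|y\|_1\le1$.

**Definition II.1.** A point $x$ is *$\epsilon$-near-stationary* if $2L\|x-\hat x\|\le\epsilon$, where $\hat x:=\mathrm{prox}_{F/(2L)}(x)$.

The vector $2L(x-\hat x)$ is the gradient of the Moreau envelope, and it belongs to $\partial F(\hat x)$. With $z=\mathfrak S(\hat x)$, near-stationarity implies
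$$\mathrm{dist}\big(0,\nabla h(x)+\mathrm D\mathfrak S(x)^{\mathsf T}\partial g(z)\big)\le\tfrac32\epsilon,\qquad\|\mathfrak S(x)-z\|_\infty\le\tfrac{\kappa}{2L}\epsilon .$$
This is the sup-norm version of the criterion in [1].

**Definition II.2.** An *oracle call* at $(x,s,y)$ returns $h(x)$, $\nabla h(x)$, $\mathfrak S(x)$, $\mathrm D\mathfrak S(x)s$ and $\mathrm D\mathfrak S(x)^{\mathsf T}y$.

All other computation is free, including the solution of explicit convex problems involving $g$. In this respect our count differs from that of [1], which also charges for proximity operators.

Rescaling the variable and the function values reduces $(L,\epsilon,\Delta,\kappa)$ to $(1,1,N,G)$, where
$$N:=L\Delta/\epsilon^2,\qquad G:=\kappa/\epsilon .$$

### B. Entropy and Gaussian Sketches

For probability vectors $p,q$, we use Pinsker's inequality $\|q-p\|_1^2\le2\,\mathrm{KL}(q\|p)$ and
$$\langle q-p,e\rangle\le\mathrm{KL}(q\|p)+\textstyle\sum_jp_je_j^2\qquad(\|e\|_\infty\le1).\tag{2}$$
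The latter follows from $\langle q,e\rangle\le\mathrm{KL}(q\|p)+\log\sum_jp_j\exp(e_j)$ and $\exp(t)\le1+t+t^2$ on $[-1,1]$.

**Fact II.3** (Matrix deviation inequality [22], applied to the symmetric convex hull of the rows). Let $\Pi\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. Let $A$ be a fixed matrix with $2m$ rows of norm at most $3G$. With probability at least $1-\delta$, all $y$ satisfy
$$\big|\|\Pi A^{\mathsf T}y\|-\|A^{\mathsf T}y\|\big|\le CG\sqrt{\log(4m/\delta)/k}\;\|y\|_1 .$$

## III. A Sketched Proximal Linear Method for Problem I.1

In this section and Appendices A–C we normalize $L=\epsilon=1$ and assume $N,G\ge1$.

### A. Algorithmic Design

At a point $x$ we approximately minimize $Q_x(s):=\ell_x(s)+\|s\|^2$. To write this as a game, put $Uz:=(2z,-2z)$ and $J:=U\,\mathrm D\mathfrak S(x)$. Let $\mathcal P$ be the set of probability vectors in $\mathbb R^{2m}$ with all entries at least $1/(4m)$.

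The set $U^{\mathsf T}\mathcal P$ contains the unit $\ell_1$-ball, and hence $\mathrm{dom}\,g^*$. Therefore $Q_x(s)=\max_q\mathcal L(s,q)$, where
$$\begin{aligned}\mathcal L(s,q)&:=\langle\nabla h(x),s\rangle+\|s\|^2+\langle q,Js\rangle-\psi(q),\\ \psi(q)&:=g^*(U^{\mathsf T}q)-\langle q,U\mathfrak S(x)\rangle+g(\mathfrak S(x))+\iota_{\mathcal P}(q).\end{aligned}$$
Let $\mathcal Y$ be the closure of $\mathrm{dom}\,\psi$. For a parameter $K\ge1$, set
$$\tau:=2^{-8},\qquad a:=\tau K,\qquad R:=\tau K^{3/2}/2 .$$

The method keeps an anchor $x_0$, with $J_0:=U\,\mathrm D\mathfrak S(x_0)$, and stores the sketch $J_0\Pi^{\mathsf T}$. Computing the sketch takes $k$ calls. The value of $k$ is fixed in Appendix C.

> **Algorithm 1** (Outer loop). Draw $\Pi$ once, set $x=x_0=0$, and compute the sketch. Repeat at most $64N+1$ times:
> 1. In the nonlinear case, if $\|x-x_0\|>R$, set $x_0\leftarrow x$ and recompute $J_0\Pi^{\mathsf T}$.
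> 2. Obtain $\bar s$ from Algorithm 2. If $Q_x(\bar s)>-1/64$, return $x$.
> 3. Set $x\leftarrow x+\bar s/\max\{1,\|\bar s\|\}$.

After step 1, every row of $J-J_0$ has norm at most $R$. The inner loop learns $J-J_0$ on a growing subspace $V$. Its model of $J$ and the model error are
$$\hat J:=JP_V+J_0(I-P_V),\qquad E:=J-\hat J=(J-J_0)(I-P_V).$$
Around a centre $(s,p)$ it considers the *local game*
$$\mathcal M(s',q):=\mathcal L(s',q)-\langle q-p,E(s'-s)\rangle+a\|s'-s\|^2-a\,\mathrm{KL}(q\|p),\tag{3}$$
over $s'\in\mathbb R^d$ and $q\in\mathrm{dom}\,\psi$ with $\mathrm{KL}(q\|p)\le1/K$. A feasible pair $(\tilde s,\tilde p)$ is a *$\tau$-saddle point* if $\mathcal M(\tilde s,q)-\mathcal M(s',\tilde p)\le\tau$ for all feasible $(s',q)$. We measure distances by
$$D((s',q),(s,p)):=\|s'-s\|^2+\mathrm{KL}(q\|p).$$

> **Algorithm 2** (Inner loop). Set $s=0$, $V=\{0\}$, and choose $p\in\mathcal Y$. Repeat $\lceil2K(3+\log4m)\rceil$ times:
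> 1. Find a $\tau$-saddle point $(\tilde s,\tilde p)$ of (3), and record $\tilde s$.
> 2. Form the cut $\mathcal C:=\{(s',q):\|s'\|\le1,\ \mathcal L(\tilde s,q)-\mathcal L(s',\tilde p)\ge4\tau\}$. If it is empty, leave the loop. Otherwise let $(s^+,p^+)$ minimize $D(\cdot,(s,p))$ over $\mathcal C$.
> 3. If this minimum exceeds $1/K$, set $(s,p)\leftarrow(s^+,p^+)$.
> 4. Otherwise, let $v$ be the longer of $E^{\mathsf T}(\tilde p-p)$ and $E^{\mathsf T}(p^+-p)$, normalized to unit length, and put $e:=Ev/R$. Add $v$ to $V$. Multiply each $p_j$ by $\exp(-e_j^2)$, normalize, and take the KL projection onto $\mathcal Y$.
>
> Return the minimizer $\bar s$ of $Q_x$ over the convex hull of the recorded points.

Steps 2–4 take $\mathcal O(1)$ calls. The final minimization takes none, because every $J\tilde s$ is already known. Step 1 is implemented by Proposition III.3.

### B. Complexity Analysis

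**Lemma III.1.**

(a) If $x$ is not $1$-near-stationary, then $\min_{\|s\|\le1}Q_x(s)\le-1/32$.

(b) If $Q_x(\bar s)\le-1/64$, then step 3 of Algorithm 1 decreases $F$ by at least $1/64$.

**Proposition III.2.** If the rows of $J-J_0$ have norm at most $R$, then Algorithm 2 returns $\bar s$ with $Q_x(\bar s)\le\min_{\|s\|\le1}Q_x(s)+1/64$.

*Proofs.* See Appendix A.

The sketch makes each local game cheap. However, $\hat J$ depends on earlier iterates, which in turn depend on $\Pi$. The next result is formulated so as to remove this dependence.

**Proposition III.3.** Suppose $F(x)\le F(0)$. Each local game in Algorithm 2 has a probability distribution on its $\tau$-saddle points, defined without reference to $\Pi$, with the following property. If
$$\big|\|\Pi\hat J^{\mathsf T}y\|-\|\hat J^{\mathsf T}y\|\big|\le a\|y\|_1\qquad\text{for all }y,\tag{4}$$
then this distribution can be sampled within total variation distance $\delta'\in(0,1/2)$ using $\mathcal O(\log(mNG/\delta'))$ calls.

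*Proof.* See Appendix B.

**Theorem III.4** (Randomized upper bounds). Consider Problem I.1 with $N,G\ge1$, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-near-stationary point within the following number of calls.

(a) For affine $\mathfrak S$ and $K=\max\{1,(G^2/N)^{1/3}\}$:
$$\widetilde{\mathcal O}\big(N+(NG)^{2/3}\big)=\widetilde{\mathcal O}\Big(\frac{L\Delta+(L\Delta\kappa)^{2/3}}{\epsilon^2}\Big).$$

(b) For general $\mathfrak S$ and $K=G^{4/9}$:
$$\widetilde{\mathcal O}\big(NG^{4/9}+G^{10/9}\big)=\widetilde{\mathcal O}\Big(\frac{L\Delta\kappa^{4/9}}{\epsilon^{22/9}}+\frac{\kappa^{10/9}}{\epsilon^{10/9}}\Big).$$

*Proof.* See Appendix C.

The exponent in (a) is optimal. For $\mathfrak S\equiv0$, near-stationarity gives $\|\nabla h(x)\|\le\frac54\epsilon$. In high dimension, randomized algorithms need $\Omega(N)$ calls to achieve this [10].

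**Remark III.5** (Structured nonlinear mappings). Suppose in Problem I.1 that $\mathfrak S_j(x)=f_j([Ax]_j,\|x\|^2)$, with known smooth $f_j$ and a data matrix $A$. Range-based losses have this form. Then $J\Pi^{\mathsf T}$ is determined by $A\Pi^{\mathsf T}$, $Ax$ and $x$, so the anchor can be renewed at every iteration with one product. Hence the bound in (a) holds for the number of products with $A,A^{\mathsf T}$ and evaluations of $h,\nabla h$.

**Remark III.6** (Deterministic baseline). Replace $J_0$ by $0$ and choose $K$ so that $R=2G$. Then $\hat J=JP_V$ is explicit, and no sketch is needed. Lemma III.1 and Proposition III.2 give a deterministic method with $\mathcal O(NG^{2/3}\log4m)$ calls, the rate suggested by [8].

## IV. Lower Bounds for Finite-Max Minimization

**Theorem IV.1.** There is an absolute constant $c>0$ with the following property. Fix $L,\kappa,\Delta>0$ and $g=\max$. For all sufficiently small $\epsilon$, each statement below holds with some $d,m$ polynomial in $N$ and $G$.

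(a) Every deterministic algorithm making at most $cNG^{2/3}$ calls fails to return an $\epsilon$-near-stationary point on some instance of Problem I.1 with linear $\mathfrak S$.

(b) Every randomized algorithm making at most $cNG^{1/3}/(\log G)^{2/3}$ calls fails with probability greater than $1/2$ on some instance of Problem I.1.

*Proof.* See Appendices F and G, which use the two tools below.

### A. A Nonconvex Chain of Linear Systems

The hard function has $N_0$ stages. At stage $i$, the function $h$ pulls in a direction $u_i$. The next descent direction appears only after a move in a hidden direction $w_i$, which is tied to $u_i$ by linear equations inside the maximum. In the nonlinear version, a clock variable controls which equations are visible.

Fix the following scalar functions, all with Lipschitz derivatives:

- $\beta(t):=\int_{-\infty}^t\max\{0,1-|s-2|\}\,ds$. Thus $\beta=0$ on $(-\infty,1]$, $\beta=1$ on $[3,\infty)$, and $\sum_{j\in\mathbb Z}\beta'(t-j)=1$.
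- $\Theta$ is odd, $0\le\Theta'\le1$, $\Theta(t)=t$ on $[-2,2]$, and $\Theta$ is constant on $[3,\infty)$.
- $\sigma$ is odd, nondecreasing, zero on $[-1,1]$ and constant on $[7,\infty)$, with $\sigma'\ge8$ on $[2,6]$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$.

The variable is $x=(z,\theta,v)$, where $\theta$ is the scalar clock. Split $\{1,\dots,N_0\}$ into consecutive *epochs* of length $n$, and put $e(i):=\lceil i/n\rceil$. Let $G_0\ge1$ and $c_0:=10^{-3}$. Take vectors $o_i$ in the $z$-space, vectors $u_i,w_i$ in the $v$-space, and one matrix $A_e$ per epoch, such that:

- **(H1)** $(o_i)$ and $(u_i)$ are orthonormal families, $\|[w_1\cdots w_{N_0}]\|\le4$, and all rows of all $A_e$ have norm at most $G_0$.
- **(H2)** For each $i$ there is $k_i\in\bigcap_e\ker A_e$ with $\langle u_i,k_i\rangle=1$ and $\|k_i\|\le10$.
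- **(H3)** $|\langle w_i-u_i,v\rangle|\le c_0(\|A_{e(i)}v\|_\infty+\|v\|)$ for all $i$ and $v$.

Put $t_i:=\langle o_i,z\rangle$, $\hat v:=v/\sqrt{1+\|v\|^2}$, and
$$b_i:=\beta(|t_i|/2),\qquad\omega_i:=\beta(\langle w_i,\hat v\rangle/c_0),\qquad b_0:=1,\quad b_{N_0+1}:=0 .$$
With a small absolute constant $c_1\in(0,1)$ and a large absolute multiple $R_0$ of $N_0$, define
$$H:=-\sum_{i=1}^{N_0}\Big[\sigma(t_i)+\Theta(t_i)(c_1b_{i-1}\omega_i+b_{i+1})+(b_{i-1}-b_i)\Theta(\langle u_i,v\rangle)+2b_i\beta(\theta-i)\Big],$$
$$h:=\chi\Big(\frac{\|z\|}{2R_0}\Big)H+\tfrac12(\|z\|-R_0)_+^2+\tfrac12\|v\|^2+\sqrt{1+(\theta-4)^2}.$$
The components of $\mathfrak S$, over all $e$, $j$ and both signs, are either
$$\pm[A_ev]_j\tag{5}$$
or, with $n\ge8G_0$,
$$\pm\chi(\theta/n-e)\,G_0^2\,\Theta\big([A_ev]_j/G_0^2\big).\tag{6}$$

**Lemma IV.2.** There are absolute constants $L_0\ge1$ and $\epsilon_0\in(0,1)$ such that, under (H1)–(H3), both versions are instances of Problem I.1 with $L=L_0$, $\kappa=2G_0$ and $\Delta=CN_0$. Every $\epsilon_0$-near-stationary point satisfies $|t_{N_0}|\ge5$ and $\|z\|<4R_0$.

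*Proof.* See Appendix D.

Let $h^{(i)}$ be obtained from $h$ by replacing $b_j$, $\omega_j$ and $\sigma(t_j)$ by zero for all $j\ge i$. It involves only $o_j,w_j$ for $j<i$ and $u_j$ for $j\le i$. The definitions give the following property.

> **(Z)** The functions $h$ and $h^{(i)}$ have the same value and gradient at $x$ if $\|z\|\ge4R_0$. The same holds if $\langle w_i,\hat v\rangle\le c_0$ and $|t_j|\le1$ for all $j\ge i$.

### B. The Cost of Exploring a Kernel

The next lemma says that an adaptively chosen product captures, on average, about as much of a Gaussian kernel as a random direction does.

**Lemma IV.3.** Let $M\in\mathbb R^{r\times(r+\nu)}$ be standard Gaussian, and let $P:=P_{\ker M}$. Suppose an algorithm adaptively requests at most $q\le r-2$ products $Mv$ or $M^{\mathsf T}p$. If $V$ is the span of the submitted vectors $v$, then
$$\mathbb E\,\mathrm{tr}(P_VP)\le\frac{q\nu}{r-q-1}.$$

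*Proof.* See Appendix E.

## V. Conclusion

For unconstrained finite-max minimization under the Moreau-envelope criterion, randomized algorithms need polynomially fewer oracle calls than deterministic ones. With an affine inner mapping they reach the complexity of smooth nonconvex minimization, up to logarithms. With a nonlinear inner mapping they cannot, and the optimal exponent lies in $[7/3,22/9]$. Its exact value remains open, as do extensions to the constraints and weakly convex outer functions allowed in [1].

## Appendix A. Proofs of Lemma III.1 and Proposition III.2

*Proof of Lemma III.1.* (a) The function $\Phi(s):=F(x+s)-F(x)+\|s\|^2$ is 1-strongly convex and $\Phi(0)=0$. Its minimizer $s^*$ satisfies $\|s^*\|>1/2$ and $\Phi(s^*)\le-\|s^*\|^2/2$. For $s:=s^*/(4\|s^*\|)$, convexity gives $\Phi(s)\le-1/16$. By (1), $Q_x(s)\le\Phi(s)+1/32\le-1/32$.

(b) If $\|\bar s\|\le1$, the claim follows from (1). Otherwise, convexity gives $\ell_x(\bar s/\|\bar s\|)\le\ell_x(\bar s)/\|\bar s\|\le-1$. By (1), $F$ then decreases by at least $1/2$. ∎

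*Proof of Proposition III.2.* First consider a round that reaches step 4. The pair $(s^+,p^+)$ is feasible for (3), lies in $\mathcal C$, and satisfies $aD((s^+,p^+),(s,p))\le\tau$. The saddle-point inequality gives
$$\begin{aligned}4\tau&\le\mathcal L(\tilde s,p^+)-\mathcal L(s^+,\tilde p)\\&\le2\tau+\langle p^+-p,E(\tilde s-s)\rangle-a\|\tilde s-s\|^2-\langle\tilde p-p,E(s^+-s)\rangle\\&\le2\tau+\frac{\|E^{\mathsf T}(p^+-p)\|^2}{4a}+\frac{\|E^{\mathsf T}(\tilde p-p)\|}{\sqrt K}.\end{aligned}$$
Hence one of the two norms exceeds $\tau\sqrt K=2R/K$. So $v$ is well defined, $v\perp V$, and $\langle q-p,e\rangle>2/K$ for some $q\in\{\tilde p,p^+\}$. Since $\|e\|_\infty\le1$ and $\mathrm{KL}(q\|p)\le1/K$, inequality (2) yields
$$\textstyle\sum_jp_je_j^2>1/K.\tag{7}$$

Now suppose that $Q_x(\bar s)>Q_x(s^\circ)+4\tau$ for some $\|s^\circ\|\le1$. Apply the minimax theorem on the convex hull of the recorded points. It gives $p^\circ\in\mathrm{dom}\,\psi$ with $\mathcal L(\tilde s,p^\circ)>Q_x(s^\circ)+4\tau$ for every recorded $\tilde s$. Since $\mathcal L(s^\circ,\tilde p)\le Q_x(s^\circ)$, the pair $(s^\circ,p^\circ)$ lies in every cut. In particular, all rounds are executed.

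With $E_j$ denoting the rows of $E$, consider
$$\mathcal E:=D((s^\circ,p^\circ),(s,p))+R^{-2}\textstyle\sum_jp_j^\circ\|E_j\|^2\ge0 .$$
Initially $\mathcal E\le2+\log4m$. Step 3 decreases $\mathcal E$ by more than $1/K$, by the Pythagorean inequality for Bregman projections.

In step 4, $E$ becomes $E(I-vv^{\mathsf T})$, so the second term of $\mathcal E$ decreases by $\sum_jp_j^\circ e_j^2$. The reweighting changes $\mathrm{KL}(p^\circ\|p)$ by
$$\textstyle\sum_jp_j^\circ e_j^2+\log\sum_jp_j\exp(-e_j^2)\le\sum_jp_j^\circ e_j^2-\frac1{2K}.$$
Here we used (7) and $\exp(-t)\le1-t/2$ on $[0,1]$. The projection onto $\mathcal Y$ does not increase $\mathrm{KL}(p^\circ\|p)$.

Thus every round decreases $\mathcal E$ by at least $1/(2K)$, and $\mathcal E$ ends negative. This contradiction proves the claim, because $4\tau=1/64$. ∎

## Appendix B. Proof of Proposition III.3

Up to an additive constant,
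$$\mathcal M(s+w,q)=\langle c+\hat J^{\mathsf T}q,w\rangle+(1+a)\|w\|^2-\Psi(q),$$
where $c:=\nabla h(x)+2s+E^{\mathsf T}p$ and
$$\Psi(q):=\psi(q)-\langle q,Js\rangle+a\,\mathrm{KL}(q\|p)+\iota_{\{\mathrm{KL}(\cdot\|p)\le1/K\}}(q).$$
Both $c$ and $\Psi$ are explicit after $\mathcal O(1)$ calls, and $\Psi$ is proper because $p\in\mathcal Y$. The best response to $q$ is $w(q):=-(c+\hat J^{\mathsf T}q)/(2+2a)$. The exact saddle point is $(s+w(q^*),q^*)$, where $q^*$ is the unique minimizer of $\|c+\hat J^{\mathsf T}q\|^2/(4+4a)+\Psi(q)$.

A step of length $t$ along $-\nabla h(x)$ changes $F$ by at most $-t(\|\nabla h(x)\|-G)+t^2/4$. Since $F(x)-\inf F\le N$, it follows that $\|\nabla h(x)\|\le G+\sqrt N$. The rows of $\hat J$ and $E$ have norms at most $3G$ and $4G$, and $\|s\|\le1$. Hence $\|c+\hat J^{\mathsf T}q\|\le\Lambda:=10G+\sqrt N$ on $\mathcal P$.

*The distribution.* Put $\rho:=\tau/(18mG\Lambda)$ and $\check q:=q^*+\zeta$, with $\zeta$ uniform on $[-\rho,\rho]^{2m}$. Define
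$$\tilde p:=\arg\min\{\Psi(q):\|q-\check q\|_\infty\le\rho\},\qquad\tilde s:=s+w(\tilde p).$$
Then $\Psi(\tilde p)\le\Psi(q^*)$ and $\|\tilde p-q^*\|_1\le4m\rho$. So $\tilde p$ has dual suboptimality at most $6mG\Lambda\rho$.

The function $\max_q\mathcal M(s+\cdot,q)$ is $2\Lambda$-Lipschitz on the ball of radius $\Lambda/(2+2a)$, and $\|w(\tilde p)-w(q^*)\|\le6mG\rho$. So $\tilde s$ has primal suboptimality at most $12mG\Lambda\rho$. The two bounds sum to $\tau$, as required.

*Sampling.* Shifting $\zeta$ by a vector $y$ changes its law by at most $\|y\|_1/(2\rho)$ in total variation. It therefore suffices to find $q^*$ within $\rho\delta'$ in $\ell_1$. Put
$$f(q):=\frac{\|c+\hat J^{\mathsf T}q\|^2}{4+4a}+a\,\mathrm{KL}(q\|p),\qquad\varpi(q):=\frac{\|\Pi\hat J^{\mathsf T}q\|^2}{4+4a}+a\,\mathrm{KL}(q\|p),$$
and $\Psi_0:=\Psi-a\,\mathrm{KL}(\cdot\|p)$, which is convex. The function $\varpi$ is explicit, since $\hat J\Pi^{\mathsf T}=J_0\Pi^{\mathsf T}+(J-J_0)P_V\Pi^{\mathsf T}$.

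For $y=q'-q$, condition (4) and Pinsker's inequality give
$$\|\hat J^{\mathsf T}y\|^2\le2\|\Pi\hat J^{\mathsf T}y\|^2+4a^2\,\mathrm{KL}(q'\|q),$$
and likewise with the two norms exchanged. Hence the Bregman divergences satisfy $\frac12D_\varpi\le D_f\le2D_\varpi$.

Starting from $q_0=p$, iterate
$$q_{l+1}:=\arg\min_q\{\langle\nabla f(q_l),q\rangle+\Psi_0(q)+2D_\varpi(q,q_l)\}.$$
Each iteration takes two calls at the anchor. The three-point inequality and $D_f\le2D_\varpi$ give
$$0\le(f+\Psi_0)(q_{l+1})-(f+\Psi_0)(q^*)\le2D_\varpi(q^*,q_l)-D_f(q^*,q_l)-2D_\varpi(q^*,q_{l+1}).$$
Thus $D_\varpi(q^*,q_{l+1})\le\frac34D_\varpi(q^*,q_l)$. Since $D_\varpi(q^*,p)\le2D_f(q^*,p)\le20G^2$, we obtain
$$\tfrac\tau2\|q_l-q^*\|_1^2\le20G^2(3/4)^l .$$
So $\mathcal O(\log(mNG/\delta'))$ iterations suffice. ∎

## Appendix C. Proof of Theorem III.4

Let $n_*:=(64N+1)\lceil2K(3+\log4m)\rceil$, which bounds the number of local games. Put $\delta':=\delta/(2n_*)$ and
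$$k:=\lceil CG^2K^{-2}\log(4m/\delta')\rceil .$$
By Fact II.3, any fixed $\hat J$ violates (4) with probability at most $\delta'$.

Call a run *ideal* if it samples exactly from the distributions of Proposition III.3. By Lemma III.1 and Proposition III.2, an ideal run decreases $F$ monotonically and returns a near-stationary point. Its iterates do not depend on $\Pi$. Hence all of its matrices $\hat J$ satisfy (4), except with probability $n_*\delta'$.

Conditionally on $\Pi$, couple the actual run to the ideal one, game by game. While they agree and (4) holds, their next samples can be made to agree with probability at least $1-\delta'$. The runs therefore coincide with probability at least $1-\delta$. The actual run simply stops if one of its steps is undefined.

Apart from sketches, the method makes $\widetilde{\mathcal O}(NK)$ calls. In the affine case there is one sketch, for a total of $\widetilde{\mathcal O}(NK+G^2/K^2)$. In general, steps have length at most 1, so there are $\mathcal O(1+N/R)$ sketches. The total is then
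$$\widetilde{\mathcal O}\big(NK+G^2K^{-2}+NG^2K^{-7/2}\big).$$
Substituting the stated values of $K$ proves (a) and (b). ∎

## Appendix D. Proof of Lemma IV.2

*Regularity.* Regard $H$ as a function of the scalars $t_i$, $\langle u_i,v\rangle$, $\langle w_i,\hat v\rangle$ and $\theta$. Each summand is bounded, with bounded and Lipschitz derivatives, and involves boundedly many scalars. Each scalar other than $\theta$ enters boundedly many summands. At any $\theta$, at most two summands have nonzero $\theta$-derivative. So the gradient with respect to these scalars has an absolute Lipschitz constant.

By (H1), at most $16/c_0^2$ indices satisfy $\langle w_i,\hat v\rangle>c_0$. Hence the gradient with respect to $\hat v$ has norm at most $Cc_1$. The map $v\mapsto\hat v$ has bounded first and second derivatives. Thus $\nabla H$ is $C$-Lipschitz in $x$.

Fix $c_1\le1/50$ so that the terms containing $\omega_i$ contribute at most $1/200$ in total to $\|\nabla_vH\|$. Put $\epsilon_0:=c_1/4$.

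We have $|H|\le CN_0$ and $\|\nabla H\|\le C\sqrt{N_0}$. Since $R_0\ge N_0$, the gradient of $h$ is also $C$-Lipschitz. Because $n\ge8G_0$, the components (6) have $C$-Lipschitz gradients of norm at most $2G_0$. Finally, $\max_j\mathfrak S_j=\|\mathfrak S\|_\infty\ge0$ gives $F(0)-\inf F\le CN_0$.

Now suppose $\mathrm{dist}(0,\partial F(x))\le\epsilon_0$. We prove that $\|z\|\le R_0+1$ and $|t_{N_0}|>6$. This suffices, because every $\epsilon_0$-near-stationary point is within distance 1 of such an $x$.

*Step 1: the cutoff is inactive.* The mapping $\mathfrak S$ does not depend on $z$, so $\|\nabla_zh\|\le\epsilon_0$. Since $\partial_{t_i}H=0$ for $|t_i|\ge7$,
$$\epsilon_0\|z\|\ge\langle\nabla_zh,z\rangle\ge(\|z\|-R_0)_+\|z\|-CN_0 .$$
With $R_0:=CN_0/\epsilon_0$, this gives $(\|z\|-R_0)_+\le2\epsilon_0$. The cutoff is therefore locally 1, and
$$|\partial_{t_i}H|\le3\epsilon_0<c_1\qquad\text{for all }i.\tag{8}$$

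*Step 2: there is a single active stage.* The terms of $\partial_{t_i}H$ that come from differentiating $b_i$ have total magnitude at most 7. The remaining terms are nonpositive. Thus $\partial_{t_i}H\le-1$ if $2\le|t_i|\le6$, which (8) excludes. So every $b_i$ is 0 or 1.

If $|t_i|<2$, then
$$\partial_{t_i}H\le-(c_1b_{i-1}\omega_i+b_{i+1}),\tag{9}$$
which forces $b_{i+1}=0$. Suppose, for contradiction, that $b_{N_0}=0$. Then there is an $i$ with $b_j=1$ for $j<i$ and $b_j=0$ for $j\ge i$. By (8) and (9), it is enough to show that $\omega_i=1$.

*Step 3: the vector $v$ has moved along $u_i$.* For some convex combination $y$ of the $v$-gradients of the maximal components of $\mathfrak S$,
$$\|v-\Theta'(\langle u_i,v\rangle)u_i+y\|\le0.01 .\tag{10}$$
Maximal components are nonnegative, and $\Theta$ is odd and nondecreasing. Hence $\langle y,v\rangle\ge0$. Pairing (10) with $v$ gives $\|v\|\le1.01$.

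So $\Theta$ is in its linear range in (6) and (10), and $\langle y,v\rangle=\|\mathfrak S(x)\|_\infty$. The same pairing now gives
$$\|v\|^2+\|\mathfrak S(x)\|_\infty\le\langle u_i,v\rangle+0.01\|v\| .$$
Pairing (10) with $k_i$, which is orthogonal to $y$, gives $\|v\|\ge0.09$. Consequently $\langle u_i,v\rangle\ge0.0072$ and $\|\mathfrak S(x)\|_\infty\le0.3$.

*Step 4: the equations of stage $i$ are active.* For (6), we have $|\partial_\theta\mathfrak S_j|\le4G_0/n\le1/2$, so $|\partial_\theta h|<0.7$. On the other hand,
$$\partial_\theta h=\frac{\theta-4}{\sqrt{1+(\theta-4)^2}}-2\sum_{j=1}^{i-1}\beta'(\theta-j).$$
This is below $-0.7$ for $\theta\le\max\{3,i\}$ and above $0.7$ for $\theta\ge i+4$. Hence $i<\theta<i+4$, and $\chi(\theta/n-e(i))=1$.

For both (5) and (6), it follows that $\|A_{e(i)}v\|_\infty\le0.3$. By (H3), $\langle w_i,v\rangle\ge0.0058$, so $\langle w_i,\hat v\rangle>3c_0$. Thus $\omega_i=1$, a contradiction. ∎

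## Appendix E. Proof of Lemma IV.3

We reveal extra information to the algorithm and maintain the following invariant. After $l$ steps, in known orthonormal bases, the first $l$ rows and columns of $M$ are known. The remaining block $M_l$ is conditionally standard Gaussian, of size $(r-l)\times(r-l+\nu)$.

A query's component in the known coordinates can be answered for free. So we may assume that each query is a unit vector in the remaining coordinates, and that there are exactly $q$ queries.

For a query $v$, take $v$ and the direction of $M_lv$ as the next basis vectors. For a query $p$, take the direction of $M_l^{\mathsf T}p$ and $p$. Then, respectively,
$$M_l=\begin{pmatrix}\alpha&\xi^{\mathsf T}\\0&M_{l+1}\end{pmatrix}\qquad\text{or}\qquad M_l=\begin{pmatrix}\alpha&0\\\xi&M_{l+1}\end{pmatrix},$$
with $\alpha>0$ almost surely. Reveal $\xi$ as well. Rotational invariance preserves the invariant.

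In both cases, deleting the first coordinate maps $\ker M_l$ bijectively onto $\ker M_{l+1}$. Let $\jmath_l$ be the squared Jacobian determinant of this map. In the second case $\jmath_l=1$.

In the first case $\jmath_l=1-\|P_{\ker M_l}v\|^2$. Given the past, $v$ is fixed and $\ker M_l$ is a uniformly random $\nu$-dimensional subspace. So $1/\jmath_l$ has the law of $1+\chi^2_\nu/\chi^2_{r-l}$, with independent chi-square variables. Hence $\mathbb E[-\log\jmath_l]\le\nu/(r-l-2)$.

Let $X\supset V$ be the span of the deleted coordinates. Let the columns of $Z$ be an orthonormal basis of $\ker M$. Jacobian determinants multiply, so $\prod_l\jmath_l=\det(I-Z^{\mathsf T}P_XZ)$. Therefore
$$\mathrm{tr}(P_VP)\le\mathrm{tr}(Z^{\mathsf T}P_XZ)\le-\sum_{l=0}^{q-1}\log\jmath_l .$$
Taking expectations completes the proof. ∎

## Appendix F. Proof of Theorem IV.1(a)

In this appendix and the next, take $N_0$ and $G_0$ to be small constant multiples of $N$ and $G$. Then the instances of Lemma IV.2 rescale into the required class. We treat the algorithm's output as its last call.

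Use (5) with $n=1$, and put $K:=\lfloor(c_0G_0/3)^{2/3}\rfloor$ and $m_0:=4N_0K$. Let the $z$- and $v$-spaces have dimension $m_0$. We will choose orthonormal vectors $y_{i,l}$ for $1\le i\le N_0$ and $0\le l\le K$. For each $i$ we will also choose orthogonal vectors $\xi_{i,1},\dots,\xi_{i,K}\in[-1,1]^{m_0}$ with $\|\xi_{i,l}\|^2\ge m_0/2$.

Put $\bar y_{i,l}:=y_{i,l}/\sqrt K$ for $l\in\{0,K\}$, and $\bar y_{i,l}:=y_{i,l}$ otherwise. Define
$$u_i:=y_{i,0},\qquad w_i:=y_{i,K},\qquad A_i:=\frac{G_0}{2\sqrt K}\sum_{l=1}^K\xi_{i,l}(\bar y_{i,l}-\bar y_{i,l-1})^{\mathsf T}.$$
The rows have norm at most $G_0$, as (H1) requires. The vector $k_i:=u_i+w_i+K^{-1/2}\sum_{0<l<K}y_{i,l}$ gives (H2).

For (H3), let $\eta_l:=\langle\bar y_{i,l}-\bar y_{i,l-1},v\rangle$. Then
$$|\langle w_i-u_i,v\rangle|=\sqrt K\,\Big|\sum_l\eta_l\Big|\le K\|\eta\|,\qquad\|A_iv\|_\infty\ge\frac{\|A_iv\|}{\sqrt{m_0}}\ge\frac{G_0\|\eta\|}{3\sqrt K}.$$
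Since $3K^{3/2}\le c_0G_0$, (H3) follows.

Group the first $N_0K$ calls into stages of $K$ calls, and choose the vectors as the calls arrive:

- Choose $y_{i,0}$ at the start of stage $i$.
- Choose $y_{i,l}$ and $\xi_{i,l}$ after seeing the $l$th call of stage $i$.
- Choose the unit vector $o_i$ at the end of stage $i$.

Each new $y$ or $o$ is orthogonal to its predecessors, and to the corresponding parts of all points and directions queried so far. The dimensions allow this.

Each $\xi_{i,l}$ is orthogonal to the earlier $\xi_{i,l'}$, and to every vector to which the calls so far apply $A_i^{\mathsf T}$. These are at most $m_0/2$ linear conditions. A vertex of the corresponding section of the cube has at least $m_0/2$ entries equal to $\pm1$, so it is a valid choice.

At the $l$th call of stage $i$, the products involve only vectors already chosen. Moreover, $\langle w_i,v\rangle=0$ and $t_j=0$ for $j\ge i$. By (Z), the call can be answered using $h^{(i)}$. All answers are thus consistent with the final instance.

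The output has $t_{N_0}=0$, so it is not near-stationary by Lemma IV.2. Finally, $N_0K$ is of order $NG^{2/3}$. ∎

## Appendix G. Proof of Theorem IV.1(b)

Asymptotic notation refers to $\epsilon\to0$ with $L,\kappa,\Delta$ fixed. Use (6) with
$$n:=\lceil8G_0\rceil,\qquad\nu:=n\lceil\log^2n\rceil,\qquad r:=\lfloor(c_0\nu G_0/6)^{2/3}\rfloor,\qquad K:=r/\nu,$$
and take $N_0$ to be a multiple of $n$. Then $K$ is of order $G^{1/3}/(\log G)^{2/3}$, and $\nu=o(r)$.

*Step 1: the random instance.* Each epoch has its own coordinate block $(u,y)\in\mathbb R^\nu\times\mathbb R^{r+\nu}$ of $v$, and independent data. Draw standard Gaussian matrices $M\in\mathbb R^{r\times(r+\nu)}$ and $\Gamma\in\mathbb R^{\nu\times(r+\nu)}$, and let $\gamma_l$ be the rows of $\Gamma$. Put
$$A_e(u,y):=\frac{G_0}{2\sqrt r}\big(My,\ \Gamma y-\sqrt\nu\,u\big).$$
Let $P:=P_{\ker M}$, $\bar w_l:=P\gamma_l/\sqrt\nu$ and $\bar W:=[\bar w_1\cdots\bar w_\nu]$.

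A scaled Chebyshev polynomial $\mathsf p$ of degree $\mathcal O(K\log r)$ satisfies $\mathsf p(0)=1$ and $|\mathsf p|\le1/r$ on $[\nu^2/(36r),9r]$. Give the $n$ indices of the epoch distinct, uniformly random labels $\pi(i)\in\{1,\dots,\nu\}$. Let $u_i$ be the $\pi(i)$th coordinate vector of the $u$-block. In the $y$-block, let
$$w_i:=\mathsf p(M^{\mathsf T}M)\gamma_{\pi(i)}/\sqrt\nu .$$
Finally, let each $o_i$ be uniform on the unit sphere of its own $d'$-dimensional block of $z$, where $d'$ is chosen in Step 2.

Let $\mathcal G$ be the event that the following hold in every epoch:

- the rows of $A_e$ have norm at most $G_0$, and $\|\Gamma\|\le3\sqrt r$;
- the nonzero eigenvalues of $M^{\mathsf T}M$ lie in $[\nu^2/(36r),9r]$;
- $\|\bar W\|\le3$ and $\|\bar w_l\|\ge1/2$ for all $l$;
- $\|(MM^{\mathsf T})^{-1}M\gamma_l\|^2\le4r/\nu$ for all $l$.

The singular values of a standard Gaussian $p\times q$ matrix, $p\le q$, lie in $[\sqrt q-\sqrt p-t,\sqrt q+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [23]. The last quantity in the list has the Hotelling law $\chi^2_r/\chi^2_{\nu+1}$. Together with chi-square tail bounds, this shows that each of the polynomially many conditions fails with probability at most $C\exp(-\nu^2/(Cr))$. Since $\nu^2/r\ge G_0^{2/3}$, we get $\mathbb P(\mathcal G)=1-o(1)$.

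On $\mathcal G$, the matrices with columns $w_i$ and $\bar w_{\pi(i)}$ differ by $o(1)$ in norm. This gives (H1). For $l=\pi(i)$, the vector $k_i:=(\bar W^{\mathsf T}\bar w_l,\bar w_l)/\|\bar w_l\|^2$ gives (H2). Furthermore,
$$\langle\bar w_l,y\rangle-[u]_l=\nu^{-1/2}\Big([\Gamma y-\sqrt\nu u]_l-\big\langle(MM^{\mathsf T})^{-1}M\gamma_l,\,My\big\rangle\Big).$$
Its magnitude is at most
$$\frac{1+2r/\sqrt\nu}{\sqrt\nu}\cdot\frac{2\sqrt r}{G_0}\,\|A_ev\|_\infty\le\frac{6r^{3/2}}{\nu G_0}\|A_ev\|_\infty\le c_0\|A_ev\|_\infty .$$
This gives (H3).

*Step 2: a censored run.* Fix the algorithm's random seed. Suppose it makes $T:=\lfloor c_*N_0K\rfloor$ calls, where $c_*$ is a small absolute constant.

The censored oracle keeps a level $i$, initially 1. On receiving a point, it increments $i$ for as long as $i\le N_0$ and $\langle w_i,\hat v\rangle>c_0$. It then answers with $h^{(i)}$ and the true $\mathfrak S$. Let $T_i$ be the call at which the level passes $i$, with $T_0:=1$, and $T_i:=\infty$ if this never happens.

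The event $\{t<T_j\}$, and the $t$th query on that event, do not depend on $o_j$. For a fixed $z$ with $\|z\|\le4R_0$, Markov's inequality gives $\mathbb P(|\langle o_j,z\rangle|>1)\le16R_0^2/d'$. Take $d'$ to be a sufficiently large polynomial. Then, with probability $1-o(1)$, for every $j$, all calls before $T_j$ satisfy $|t_j|\le1$ or $\|z\|\ge4R_0$.

On this event, (Z) shows that the censored and true runs coincide. If $\mathcal G$ also holds, then Lemma IV.2 shows that success requires $T_{N_0}\le T$.

A call *touches* epoch $e$ if $|\theta/n-e|<2$. Each call touches at most four epochs, and its answers about $\mathfrak S$ involve only their matrices. Call an index $i$ *cheap* if

- $T_i\le T$ and $T_i-T_{i-1}\le4c_*K$, and
- at most $16c_*nK$ calls touch epoch $e(i)$.

If $T_{N_0}\le T$, each condition excludes at most a quarter of the indices. So at least half of the indices are cheap.

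*Step 3: each index is rarely cheap.* Fix $i$, and let $M$ be the matrix of its epoch. Condition on everything except $M$ and the labels $\pi(j)$, $j\ge i$, of that epoch. Consider the following procedure, which accesses $M$ only through products.

1. Compute $w_j$ for the indices $j<i$ of the epoch. This takes $\mathcal O(nK\log r)=o(r)$ products.
2. Simulate the censored run until call $T_{i-1}$ is submitted. Abort if the run ends first, or if the epoch is touched more than $16c_*nK$ times. Each touching call takes three products.
3. For *every* unused label $l$, continue a separate copy of the run for at most $4c_*K$ further calls, with $\pi(i)=l$ and the level held at $i$. Also submit to $M$ the $y$-block of every point in these copies, including the point of call $T_{i-1}$.

The procedure does not use the true value of $\pi(i)$. It requests at most $Cc_*\nu K+o(r)=(Cc_*+o(1))r$ products. By Lemma IV.3, the span $V$ of the vectors it submits to $M$ satisfies
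$$\mathbb E\,\mathrm{tr}(P_VP)\le(Cc_*+o(1))\nu .$$

If $i$ is cheap, the copy with the true label reproduces the point of call $T_i$. Hence $\|P_Vw_i\|>c_0$, and on $\mathcal G$ this implies $\|P_V\bar w_{\pi(i)}\|>c_0/2$. On $\mathcal G$ we also have $\sum_l\|P_V\bar w_l\|^2\le9\,\mathrm{tr}(P_VP)$.

Given $M$ and the conditioned data, both $V$ and $\mathcal G$ are determined, while $\pi(i)$ is uniform on at least $\nu-n$ labels. Therefore
$$\mathbb P(i\text{ is cheap},\ \mathcal G)\le\frac{36\,\mathbb E\,\mathrm{tr}(P_VP)}{c_0^2(\nu-n)}\le\frac1{10}$$
for sufficiently small $c_*$ and $\epsilon$.

*Step 4: conclusion.* By Markov's inequality, the probability that $\mathcal G$ holds and at least half of the indices are cheap is at most $1/5$. So the algorithm succeeds on $\mathcal G$ with probability at most $1/5+o(1)$, uniformly in its seed. Since $\mathbb P(\mathcal G)=1-o(1)$, some instance in $\mathcal G$ has success probability below $1/2$. The budget $T$ is of order $NG^{1/3}/(\log G)^{2/3}$, and all dimensions are polynomial in $N$ and $G$. ∎
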